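# On Padding and Differentially Private Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Ghazi, Kumar, Manurangsi, Nelson, Sealfon, and Zhou on private caching. Suppose that a caching algorithm with cache size $k$ is $\alpha$-competitive with probability $1-\delta/T$ on inputs of up to $T$ requests. Using dummy misses, we turn it into an algorithm whose total number of misses on $T$ requests is $(\varepsilon,\delta)$-differentially private. With probability at least $1-\delta$, the new algorithm has competitive ratio $O(\alpha)$ and additive term $O(\frac{\alpha k}{\varepsilon}\log\frac T\delta)$. The construction restarts the given algorithm periodically, pads its misses toward a floor, and draws one noise variable. It also removes the $1/\varepsilon^2$ term from the original bound and, for $\varepsilon\le1$, the dependence of the additive term on $T$.

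## 1 Introduction

In online caching, requests for pages arrive one at a time and must be served from a small cache. An algorithm pays for each miss, and its cost is compared with that of the best schedule that knows all requests in advance [ST85, FKL+91].

Since misses are slow, their number affects the running time, through which an observer may learn about the requests. Ghazi et al. [GKM+26] proposed to control this leakage by requiring the number of misses to satisfy differential privacy (DP) [DMNS06]. Their main theorem says that this requirement costs only a constant factor in the competitive ratio, plus an additive term. We give an elementary proof of that theorem.

### 1.1 Our Contributions

We work in the model of [GKM+26]. The cache holds $k$ pages and starts empty, and the request sequence $\mathcal R=r_1,\dots,r_T$ is fixed before any coins are tossed. An algorithm may turn a hit into a *dummy miss* by evicting and reloading a page, which leaves the cache unchanged. Each request counts as at most one miss. We write $\mathsf{cost}_{\mathcal A}(\mathcal R)$ for the number of misses of $\mathcal A$, dummy ones included, and $\mathsf{opt}(\mathcal R)$ for the offline optimum. Throughout, $\alpha\ge1$, $\varepsilon>0$, $0<\delta<1$, and $T\ge2$. (For $T=1$, every algorithm has cost one.)

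**Cost-DP.** We write $\mathcal R\sim\mathcal R'$ if the two sequences have equal length and differ in at most one position.

**Definition 1.1** (Cost-DP [GKM+26])**.** *An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-costDP if, for all $\mathcal R\sim\mathcal R'$ and all $C\subseteq\mathbb Z$,*
$$\Pr[\mathsf{cost}_{\mathcal M}(\mathcal R)\in C]\le e^\varepsilon\Pr[\mathsf{cost}_{\mathcal M}(\mathcal R')\in C]+\delta .$$

**Main Results.** An algorithm is *$(\alpha,\beta)$-competitive with probability $p$* if, on each sequence of at most $T$ requests, its cost is at most $\alpha\cdot\mathsf{opt}+\beta$ with probability at least $p$. We omit $\beta$ when it is zero. It would be equivalent to consider only sequences of length exactly $T$, since repeating the last request does not change $\mathsf{opt}$ and cannot lower the cost. The theorem to be proved is the following.

**Theorem 1.2** ([GKM+26, Theorem 1.4])**.** *If some algorithm is $\alpha$-competitive with probability $1-\frac\delta T$, then some $(\varepsilon,\delta)$-costDP algorithm for $T$ requests is*
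$$\left(O(\alpha),\ O\left(\frac{\alpha k}{\varepsilon}+\frac{\log(T/\delta)}{\varepsilon^2}\right)\cdot\log\frac T\delta\right)\text{-competitive with probability }1-\delta .$$

We prove a sharper statement.

**Theorem 1.3.** *Let $\mathcal A$ be $\alpha$-competitive with probability $1-\frac\delta T$. Using $\mathcal A$ as a black box, one can construct $(\varepsilon,\delta)$-costDP algorithms for $T$ requests that, with probability $1-\delta$, are*

1. *$\left(\frac32\alpha,\ \alpha k\left(27+\frac{12}{\varepsilon}\ln\frac3\delta\right)\right)$-competitive, for any $\varepsilon>0$;*
2. *$4\alpha$-competitive, if $\varepsilon\ge\ln\frac{4T}\delta$.*

For $\varepsilon<\ln\frac{4T}{\delta}$, the additive term in part 1 is at most $\frac{39\alpha k}{\varepsilon}\ln\frac{4T}\delta$. The two parts therefore give Theorem 1.2 for every $\varepsilon>0$, without its $1/\varepsilon^2$ term. Part 1 is the substance of the result. Part 2 only covers the extreme range in which the additive term of Theorem 1.2 tends to zero.

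**Techniques.** Following the pattern of Ratliff and Vadhan [RV24], we first make the cost insensitive to a single request and then add nonnegative noise. The difficulty is in the first task. Reineke and Salinger [RS15] showed that one edit of the input can multiply the expected cost of the Marker algorithm by $\Omega(\log k)$. They also showed that it changes $\mathsf{opt}$ by at most two, which suggests padding the cost up to a floor determined by $\mathsf{opt}$. However, the floor may rise faster than one miss per request, and then the algorithm cannot keep up with it.

Our observation is that it does not have to. *A run that ends below its floor has missed on every request since it last met the floor, so no other run has gained on it since then.* It thus suffices to compare two runs at that one earlier time (Lemma 2.4).

To keep the cost from rising far above the floor, we restart $\mathcal A$ whenever the optimum has grown by a fixed amount. This device is due to Komm, Královič, Královič, and Mömke [KKKM14], who used it to obtain high-probability competitive ratios. Padding to a schedule is familiar from timing-channel mitigation [AZM10], and our noise is the standard shifted and truncated geometric distribution (see [CHM21, RV24]). We prove everything that we use.

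The version of [GKM+26] available to us states Theorem 1.2 without proof, and we know of no published proof. We therefore cannot compare the two arguments or rule out overlap with the authors' own.

## 2 The Transformation

In this section we prove part 1 of Theorem 1.3. Let $\mathsf{opt}_t=\mathsf{opt}(r_1,\dots,r_t)$, with $\mathsf{opt}_0=0$. Primed symbols refer to a neighbor $\mathcal R'\sim\mathcal R$. We need three standard facts, the last of which is from [RS15, Theorem 3].

**Lemma 2.1.** *For $0\le s<t\le T$:*

* *(a) $\mathsf{opt}_{t-1}\le\mathsf{opt}_t\le\mathsf{opt}_{t-1}+1$;*
* *(b) $\mathsf{opt}(r_{s+1},\dots,r_t)\le\mathsf{opt}_t-\mathsf{opt}_s+k$;*
* *(c) $|\mathsf{opt}_t-\mathsf{opt}'_t|\le2$.*

*Proof.* We may let offline schedules load pages at any time, at unit cost.¹ For (a), truncate a schedule, or extend it by at most one load. For (b), an optimal schedule for the first $t$ requests spends at least $\mathsf{opt}_s$ on the first $s$ of them, and its cache at that point can be rebuilt with at most $k$ loads. For (c), follow an optimal schedule for one sequence. At the altered position, load the other sequence's page if needed, and then restore the cache. ∎

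> ¹ This does not lower the optimum. Follow such a schedule with an algorithm that loads only on a miss and, when full, evicts a page that the schedule does not hold. The number of pages held by the schedule but not by the follower starts at zero, rises by at most one with each load of the schedule, and falls by one with each miss of the follower.

### 2.1 The Algorithm

Set
$$B=\lfloor3\alpha k\rfloor,\qquad b_t=\left\lfloor\frac{\mathsf{opt}_t}{2k}\right\rfloor,\qquad \Delta=2B,\qquad m=1+\left\lceil\frac1\varepsilon\ln\frac3\delta\right\rceil .$$
A *phase* is a maximal interval of times on which $b_t$ is constant. The value $b_t$ can be computed when $r_t$ arrives, by running Belady's offline algorithm [Bel66] on the requests seen so far. Our algorithm $\mathcal M$ has three rules.

1. **Restart.** Serve each phase with a fresh copy of $\mathcal A$, started from an empty cache.²
2. **Floor.** Let $c_t$ be the number of misses due to rules 1 and 2 in the first $t$ requests, with $c_0=0$. If the copy hits at time $t$ and $c_{t-1}<Bb_t$, incur a dummy miss.
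3. **Noise.** At the start, independently draw $Z\in\{0,\dots,2m\Delta\}$ with probabilities $p(z)\propto e^{-\varepsilon|z-m\Delta|/\Delta}$. Turn the first $Z$ hits left by rules 1 and 2 into dummy misses, or all of them if there are fewer.

Rule 3 affects neither the cache nor the counter $c_t$. Hence $Z$ is independent of $c_T$, and
$$\mathsf{cost}_{\mathcal M}(\mathcal R)=\min\{T,\ c_T+Z\}.\tag{1}$$

> ² No flush is needed. Keep the real cache a superset of the copy's cache, making room by evicting pages that the copy does not hold. If the copy misses on a page that is really present, incur a dummy miss.

### 2.2 Sensitivity

Call a run *good* if every copy of $\mathcal A$ incurs at most $B$ misses.

**Lemma 2.2.** *A run is good with probability at least $1-\delta/3$. In a good run, $c_t\le B(b_t+1)$ for all $t$.*

*Proof.* Consider a phase $s+1,\dots,t$ on which $b=j$. We have $\mathsf{opt}_t\le2k(j+1)-1$, and $\mathsf{opt}_s\ge2kj-1$ by Lemma 2.1(a). By Lemma 2.1(b), the phase has optimum at most $3k$. The phases depend only on $\mathcal R$, so the copy serving this phase exceeds $B$ misses with probability at most $\delta/T$. Only phases longer than $B\ge3$ can fail, and there are at most $T/3$ of them. A union bound gives the first claim.

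For the second claim, use induction on the phases. The counter enters the phase with $b=j$ at a value of at most $Bj$, and it is at most $Bj$ after each dummy miss of rule 2 in that phase. The copy's own misses add at most $B$ to this. ∎

**Lemma 2.3.** *Let $F_0=0$, and let $F_1,\dots,F_T$ be arbitrary. Suppose that a run, with $c_t$ misses up to time $t$, misses whenever $c_{t-1}<F_t$. Then $c_T\ge F_s+T-s$ for some $s\in\{0,\dots,T\}$.*

*Proof.* Let $s$ be the last time with $c_s\ge F_s$. It exists because $c_0=F_0$. Every $t>s$ has $c_{t-1}\le c_t<F_t$, and so is a miss. Hence $c_T=c_s+T-s\ge F_s+T-s$. ∎

**Lemma 2.4.** *For any good runs on $\mathcal R\sim\mathcal R'$, we have $|c_T-c'_T|\le\Delta$.*

*Proof.* Apply Lemma 2.3 to rules 1 and 2 on $\mathcal R$, with $F_t=Bb_t$, to obtain $s$. Lemma 2.1(c) gives $b'_s\le b_s+1$. By Lemma 2.2,
$$c'_T\ \le\ c'_s+T-s\ \le\ B(b_s+2)+T-s\ \le\ c_T+2B .$$
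The reverse inequality follows by symmetry. ∎

### 2.3 Privacy and Competitiveness

**Lemma 2.5.** *For integers $x,x'$ with $|x-x'|\le\Delta$ and any $S\subseteq\mathbb Z$,*
$$\Pr[x+Z\in S]\le e^\varepsilon\Pr[x'+Z\in S]+\delta/3 .$$

*Proof.* Let $d=x-x'$. We have $p(z)\le e^\varepsilon p(z+d)$ whenever both $z$ and $z+d$ lie in the support. The remaining values of $z$ are among the $\Delta$ outermost values at one end of the support. By symmetry, their mass is at most
$$\sum_{z=0}^{\Delta-1}p(z)=e^{-\varepsilon(m-1)}\sum_{z=0}^{\Delta-1}p\big(z+(m-1)\Delta\big)\le\frac\delta3 .$$
Summing over all $z$ with $x+z\in S$ proves the lemma. ∎

*Proof of Theorem 1.3, part 1.* Run rules 1 and 2 independently on $\mathcal R$ and $\mathcal R'$. Except with probability $2\delta/3$, both runs are good, and then $|c_T-c'_T|\le\Delta$ by Lemma 2.4. Conditioning on the two runs and applying Lemma 2.5 gives, for every $S\subseteq\mathbb Z$,
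$$\Pr[c_T+Z\in S]\le\frac{2\delta}3+e^\varepsilon\Pr[c'_T+Z\in S]+\frac\delta3 .$$
By (1), the cost is a fixed function of $c_T+Z$, so $\mathcal M$ is $(\varepsilon,\delta)$-costDP.

In a good run, Lemma 2.2 and the bound $m\le2+\frac1\varepsilon\ln\frac3\delta$ give
$$\mathsf{cost}_{\mathcal M}(\mathcal R)\le B(b_T+1)+4mB\le\frac32\alpha\cdot\mathsf{opt}(\mathcal R)+\alpha k\left(27+\frac{12}\varepsilon\ln\frac3\delta\right).\qquad∎$$

## 3 Very Large $\varepsilon$

When $\varepsilon\ge\ln\frac{4T}\delta$, restarts are unnecessary. We combine the floor with the familiar device of mixing in a little uniform noise.

*Proof of Theorem 1.3, part 2.* Run a single copy of $\mathcal A$, in one of two modes chosen at the start.

* With probability $\delta/2$, draw $U$ uniformly from $\{0,\dots,T-1\}$ and turn the first $U$ hits into dummy misses.
* Otherwise, force a miss at time $t$ whenever the number of misses so far is below $F_t=\lfloor3\alpha\cdot\mathsf{opt}_t\rfloor$.

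The second mode adds at most $F_T$ dummy misses. The cost is therefore at most $4\alpha\cdot\mathsf{opt}(\mathcal R)$, except with probability $\delta/2+\delta/T\le\delta$.

For privacy, fix $\mathcal R\sim\mathcal R'$. Let $h$ be the minimum of $F_s+T-s$ over $0\le s\le T$, computed on $\mathcal R$, and fix a minimizer $s$. By Lemma 2.3, the cost on $\mathcal R$ in the second mode lies in $[h,T]$.

Lemma 2.1(c) gives $\mathsf{opt}'_s\le3\,\mathsf{opt}_s$, since either $s=0$ or $\mathsf{opt}_s\ge1$. Thus, with probability at least $1-\delta/T\ge\frac12$, algorithm $\mathcal A$ has at most $F_s$ misses on the first $s$ requests of $\mathcal R'$. In that event $1\le\mathsf{cost}_{\mathcal A}(\mathcal R')\le h$. Through the first mode, each integer in $[h,T]$ is therefore the final cost on $\mathcal R'$ with probability at least $\frac\delta2\cdot\frac12\cdot\frac1T\ge e^{-\varepsilon}$.

If $C$ contains such an integer, the right side of the inequality in Definition 1.1 is at least one. If it does not, the left side is at most $\delta/2$. ∎
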